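\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Acl}{A_{\text{cl}}}
\newcommand{\Ent}{\mathsf{H}}

\begin{document}

\title{The Exact Number of Quantization Levels for Dimension-free Self-triggered Stabilization with Model-free Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many quantization levels are needed for self-triggered stabilization of discrete-time linear systems when the encoders and the decoder are deterministic and model-free, and the overshoot bound must be independent of the state dimension. Model-free means that they know the feedback gain $K$ and the maximum-norm bounds $\|(A+BK)^k\|\le\Gamma\gamma^k$ and $\|B\|\|K\|\le L$, but not the plant matrices. Wakaiki showed that $N>\Gamma L/(1-\gamma)$ levels per coordinate suffice. We prove that the exact condition is $N>L+\Gamma L\gamma/(1-\gamma)$, and we find the optimal decay rate. A uniform quantizer attains both. For spatially distributed sensors, the lower bound allows coders with unlimited memory and any triggering mechanism with bounded inter-sampling times, even one that knows the plant and its exact state. Below the threshold, the worst-case overshoot grows at least polynomially in the number of sensors. If the mechanism is also model-free, the same threshold holds for a single encoder that sees the whole state.
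\end{abstract}

\begin{IEEEkeywords}
Data-rate limitation, networked control systems, quantized control, self-triggered control.
\end{IEEEkeywords}

\section{Introduction}
This note is concerned with the limits of quantized self-triggered control when the devices at the two ends of the channel contain no model of the plant. We ask how far a known sufficient number of quantization levels can be lowered by better encoders, decoders, and triggering mechanisms.

Quantizers with an adjustable range were introduced for stabilization in \cite{Brockett2000,Liberzon2003}. Wakaiki \cite{Wakaiki} combined them with a self-triggering mechanism that works from quantized data. Related designs are now available for output feedback under DoS attacks \cite{Liu2023} and for contracting systems \cite{Wakaiki2023}. Suppose that, in the maximum norm, $\|(A+BK)^k\|\le\Gamma\gamma^k$ and $\|B\|\|K\|\le L$. The main theorem of \cite{Wakaiki} gives exponential convergence with $N$ levels per coordinate whenever
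\begin{equation}\label{eq:old}
N>\frac{\Gamma L}{1-\gamma}.
\end{equation}
Two properties make this design suitable for large sensor networks. The encoders and the decoder use only a few scalar constants, so that the matrices $A$ and $B$ are stored in the triggering mechanism alone. Moreover, neither the decay rate nor the overshoot bound depends on the state dimension.

The condition \eqref{eq:old} looks conservative. Its right-hand side diverges as $\gamma\to1$, whereas the classical data-rate bound \cite{Tatikonda2004,Nair2007} does not. It is also obtained with a scalar uniform quantizer that ignores past measurements. One might therefore expect a large gain from vector quantization, noise shaping, or learning the dynamics online.

The existing theory for uncertain plants does not decide this question. The data-rate conditions in \cite{Phat2004,Martins2006} and the recent data-driven design in \cite{Li2026} are sufficient ones. Okano and Ishii \cite{Okano2014} obtained necessary conditions for single-input single-output plants with interval parameters and a structured class of controllers, and their conditions are tight for scalar plants. Large transients are known to be unavoidable when a high-dimensional unknown plant has to be stabilized from scratch \cite{Chen2021}; see also \cite{Tsiamis2022}. In our problem, however, a stabilizing gain is given, and the overshoot is at most $\Gamma$ under ideal communication.

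We show that, for deterministic schemes with the two properties above, the exact condition is
\begin{equation}\label{eq:Nstar}
N>N_*:=L+\frac{\Gamma L\gamma}{1-\gamma}.
\end{equation}
Thus the bound in \eqref{eq:old} can be lowered by $(\Gamma-1)L$ and no further. Sufficiency follows from a standard $\ell_1$ small-gain estimate \cite{Dahleh1995}. Our contribution is the converse, which has two parts:
\begin{itemize}
\item For sufficiently many distributed sensors, we find the exact worst-case state norm at a given time under each sampling sequence with bounded inter-sampling times. One time-invariant plant and one initial state attain it for all these sequences at once. Hence knowledge of the plant and its state does not help the triggering mechanism.
\item For a single encoder that sees the whole state, we obtain the same value in the limit of large dimension, provided that the triggering mechanism is also model-free. In this case, collecting the measurements in one place improves neither the threshold nor the decay rate.
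\end{itemize}
These are worst-case statements about bounds that are uniform in the dimension. They do not exclude convergence with fewer levels for a particular plant, or after a transient that grows with the dimension.

There are two obstacles to the converse. First, a coder with memory can probe a time-invariant plant and identify it. We therefore fix the plant only after simulating the coder. This is the resisting-oracle method of \cite{Nemirovski1983}, whose counterpart for control appears in \cite{Chen2021}. To handle all sampling sequences with one plant, we combine it with the random-sign argument of Wendel \cite{Wendel1962} and Cover \cite{Cover1965}. Second, a single encoder can spend most of its bits on whichever coordinates matter. We overcome this by making almost all coordinates unpredictable at once. The tools are the method of types \cite{Csiszar2011} and the monotone coupling from Knothe's proof of the Brunn--Minkowski inequality \cite{Knothe1957}. That inequality is a familiar source of data-rate bounds; see, e.g., \cite{Nair2007,Okano2014}.

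Section~\ref{sec:NCS} defines the plants, coding schemes, and mechanisms. Section~\ref{sec:main} proves the upper bound and the two lower bounds. Section~\ref{sec:example} contains examples, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
We write $\mathbb N_0:=\mathbb N\cup\{0\}$. The symbol $\|\cdot\|$ stands for the maximum norm of a vector and for the induced matrix norm, which is the largest absolute row sum. The $i$th coordinate of $x$ is $x_i$, and $I_n$ is the identity matrix. Logarithms are natural unless a base is shown, and $\Ent$ denotes Shannon entropy.

\section{Networked control system}\label{sec:NCS}
We first describe the class of plants. We then define coding schemes and triggering mechanisms broadly enough to include those of \cite{Wakaiki}.

\subsection{Plant and controller}
Consider the system
\begin{equation}\label{eq:system}
x(k+1)=Ax(k)+Bu(k),\quad u(k)=Kq(k),\quad k\in\mathbb N_0,
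\end{equation}
where $x(k)\in\mathbb R^n$ is the state and $q(k)\in\mathbb R^n$ is the output of a decoder. A bound on the initial state is known, and we scale it so that $\|x(0)\|\le1$. With $\Acl:=A+BK$ and $e(k):=q(k)-x(k)$, we have
\begin{equation}\label{eq:error_form}
x(k+1)=\Acl x(k)+BKe(k).
\end{equation}
The constants $\Gamma\ge1$, $\gamma\in(0,1)$, $L>0$, and $N,\tau_{\max}\in\mathbb N$ are fixed throughout.

\begin{definition}
The class $\mathcal P_n$ consists of all triples $(A,B,K)$ with state dimension $n$ such that
\[
\|B\|\,\|K\|\le L,\qquad \|\Acl^k\|\le\Gamma\gamma^k\quad\forall k\in\mathbb N_0 .
\]
\end{definition}

\subsection{Model-free encoding and decoding schemes}
A \emph{sampling sequence} is a sequence of integers $\{k_\ell\}_{\ell\in\mathbb N_0}$ with $k_0=0$ and $1\le k_{\ell+1}-k_\ell\le\tau_{\max}$. We set $N_k:=N$ if $k$ is a sampling time and $N_k:=1$ otherwise. A \emph{partition} $n=n_1+\dots+n_\eta$ assigns the block $x^{\langle i\rangle}\in\mathbb R^{n_i}$ of the state to the $i$th of $\eta$ sensors.

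\begin{definition}
A \emph{model-free scheme} consists of the following deterministic maps, where $k_\ell\le k<k_{\ell+1}$.
\begin{itemize}
\item At time $k$, the $i$th encoder selects one of $N_k^{n_i}$ symbols as a function of $x^{\langle i\rangle}(k)$, the past states $x(0),\dots,x(k-1)$, and $k_0,\dots,k_\ell$.
\item The decoder computes $q(k)$ from all symbols selected up to time $k$ and from $k_0,\dots,k_{\ell+1}$.
\end{itemize}
The maps may depend on $k$, the fixed constants, the partition, and $K$, but not on $A$ or $B$.
\end{definition}

Between sampling times there is only one symbol, so nothing is transmitted. Giving each encoder the past of the whole state only strengthens the lower bounds, and our upper bounds do not use it. The quantization cells may have any shape, and the decoder need not hold its output between sampling times.

The \emph{uniform quantizer with range $E$} divides $[-E,E]$ into $N$ equal intervals and replaces each coordinate by the midpoint of its interval. Its error is at most $E/N$ if $\|x\|\le E$.

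\subsection{Triggering mechanisms and uniform convergence}
A \emph{mechanism} announces $k_{\ell+1}$ at time $k_\ell$ and sends no other signal. It may use any information, including $A$, $B$, and the exact state. We call it \emph{model-free} if $k_{\ell+1}$ is a deterministic function of $x(0),\dots,x(k_\ell)$ that does not depend on $A$ or $B$.

\begin{definition}\label{def:uniform}
Let $\mathcal F$ be a set of partitions, possibly of different dimensions $n$. A rate $\omega\in(0,1)$ is \emph{uniformly achievable} on $\mathcal F$ if there exists $\Omega\ge1$ with the following property. For each partition in $\mathcal F$ and each gain $K$, some model-free scheme and some mechanism guarantee
\begin{equation}\label{eq:conv}
\|x(k)\|\le\Omega\omega^k\qquad\forall k\in\mathbb N_0
\end{equation}
whenever $(A,B,K)\in\mathcal P_n$ and $\|x(0)\|\le1$.
\end{definition}

The scheme of \cite{Wakaiki}, with $L/\|K\|$ as its bound on $\|B\|$, is model-free. Under \eqref{eq:old}, the proof there yields a rate that is uniformly achievable on the set of all partitions.

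\section{Limits of quantized self-triggered stabilization}\label{sec:main}
All our bounds are expressed through the recursion
\begin{equation}\label{eq:rec}
\left\{
\begin{aligned}
r_{k+1}&:=\Gamma\gamma s_k+Lr_k/N_k, & r_0&:=1,\\
s_{k+1}&:=\gamma s_k+Lr_k/N_k, & s_0&:=1,
\end{aligned}\right.
\end{equation}
whose solution depends on the sampling sequence. We first show that $\|x(k)\|\le r_k$ can be guaranteed. We then show that this bound is optimal, for distributed sensors and for a single encoder in turn. Finally, we derive the condition \eqref{eq:Nstar}.

\subsection{State bounds attained by uniform quantizers}
For $\nu>0$, put $\lambda:=L/\nu$ and
\[
\omega_*(\nu):=\frac{\gamma+\lambda+\sqrt{(\gamma+\lambda)^2+4(\Gamma-1)\gamma\lambda}}{2}.
\]
This decreasing function of $\nu$ is the larger root of $(\omega-\gamma)(\omega-\lambda)=\Gamma\gamma\lambda$, and $\gamma$ lies strictly between the two roots. Evaluating the quadratic at $\omega=1$ gives
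\begin{equation}\label{eq:iff}
\omega_*(\nu)<1\iff\nu>N_*.
\end{equation}
For $\omega=\omega_*(\nu)$, the number $\zeta:=\lambda/(\omega-\gamma)>0$ satisfies
\begin{equation}\label{eq:eig}
\Gamma\gamma\zeta+\lambda=\omega,\qquad\gamma\zeta+\lambda=\omega\zeta .
\end{equation}
Dividing the second identity by the first shows that $\zeta\ge1/\Gamma$.

\begin{lemma}\label{lem:growth}
If $m$ sampling times lie in $\{0,\dots,T-1\}$, then
\[
r_T\ge\omega_*(N^{m/T})^T\ge\omega_*(N)^T .
\]
\end{lemma}
\begin{IEEEproof}
Take $\nu:=N^{m/T}$, and let $\lambda,\omega,\zeta$ be as above. Put $R_k:=r_k/\omega^k$ and $S_k:=s_k/(\zeta\omega^k)$. By \eqref{eq:eig}, the numbers $a:=\lambda/\omega$ and $b:=\lambda/(\zeta\omega)$ lie in $(0,1)$, and
\begin{align*}
R_{k+1}&=(1-a)S_k+a\,\nu R_k/N_k,\\
S_{k+1}&=(1-b)S_k+b\,\nu R_k/N_k.
\end{align*}
The number $c:=b/(1-a+b)\in(0,1)$ satisfies $ca+(1-c)b=c$. Hence the weighted arithmetic--geometric mean inequality yields
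\[
R_{k+1}^cS_{k+1}^{1-c}\ge(\nu/N_k)^cR_k^cS_k^{1-c}.
\]
Since $\prod_{k<T}N_k=\nu^T$, we obtain $r_T^cs_T^{1-c}\ge\omega^T$. The assertion follows from $s_T\le r_T$ and $\nu\le N$.
\end{IEEEproof}

We recall the triggering function of \cite{Wakaiki}:
\[
g(q,E,\tau):=\Big\|K\Big(I_n-A^\tau-\sum_{p=0}^{\tau-1}A^pBK\Big)q\Big\|+\|KA^\tau\|\frac EN .
\]
Suppose that $\|e(k_\ell)\|\le E/N$ and that $q(k_\ell)$ is held. Solving \eqref{eq:system} then gives $\|Ke(k_\ell+\tau)\|\le g(q(k_\ell),E,\tau)$ for $0\le\tau<k_{\ell+1}-k_\ell$, as observed in \cite{Wakaiki}.

\begin{proposition}\label{prop:upper}
Let $(A,B,K)\in\mathcal P_n$ and $\|x(0)\|\le1$.
\begin{enumerate}
\item[a)] Use the uniform quantizer with range $r_k$ at each sampling time $k$, and set $q(k):=0$ at other times. Then $\|x(k)\|\le r_k$ for all $k$ and all sampling sequences.
\item[b)] Let $0<\nu\le N$, $\sigma:=\|K\|/\nu$, and $\omega:=\omega_*(\nu)$. At time $k_\ell$, use the uniform quantizer with range $E_\ell:=\Gamma\omega^{k_\ell}$, and hold its output until $k_{\ell+1}$. If the mechanism ensures that
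\begin{equation}\label{eq:trigger}
g(q(k_\ell),E_\ell,\tau)\le\sigma\omega^\tau E_\ell,\quad 1\le\tau<k_{\ell+1}-k_\ell,
\end{equation}
then $\|x(k)\|\le\Gamma\omega^k$ for all $k$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Suppose that $\|BKe(j)\|\le d_j$ for $j\le k$, and define $\bar s_0:=1$ and $\bar s_{j+1}:=\gamma\bar s_j+d_j$. By \eqref{eq:error_form},
\begin{equation}\label{eq:convolution}
\|x(k+1)\|\le\Gamma\gamma^{k+1}+\sum_{j<k}\Gamma\gamma^{k-j}d_j+d_k=\Gamma\gamma\bar s_k+d_k .
\end{equation}
Both assertions hold at time $0$. Assume that they hold up to time $k$.

In a), we may take $d_j=Lr_j/N_j$. Then $\bar s_k=s_k$, and \eqref{eq:convolution} gives $\|x(k+1)\|\le r_{k+1}$.

In b), the inequality in \eqref{eq:trigger} also holds for $\tau=0$, because $\nu\le N$. We may therefore take $d_j=\lambda\Gamma\omega^j$. From $\zeta\Gamma\ge1$ and the second identity in \eqref{eq:eig}, we get $\bar s_j\le\zeta\Gamma\omega^j$. The first identity and \eqref{eq:convolution} give $\|x(k+1)\|\le\Gamma\omega^{k+1}$.
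\end{IEEEproof}

Part b) keeps the architecture of \cite{Wakaiki}. It changes only the update of $E_\ell$ and lets the threshold decay between sampling times. The resulting rate does not depend on $\tau_{\max}$.

\subsection{Lower bound for distributed sensors}
The next theorem matches Proposition~\ref{prop:upper}~a) exactly. Its plant does not depend on the sampling sequence, so it applies to every mechanism.

\begin{theorem}\label{thm:distributed}
Let $T\in\mathbb N$, and let the partition have $\eta\ge3\tau_{\max}^2 9^T$ sensors. For every model-free scheme for the gain $K=I_n$, there exist $(A,B,I_n)\in\mathcal P_n$ and $x(0)$ with $\|x(0)\|\le1$ such that
\[
\|x(T)\|\ge r_T
\]
for every sampling sequence.
\end{theorem}

When $K=I_n$, we specify a plant by $F:=\Acl$ and $B$, and set $A:=F-B$. Then
\begin{equation}\label{eq:FB}
x(k+1)=Fx(k)+Be(k).
\end{equation}
The proof uses two lemmas. The second is a form of the argument in \cite{Wendel1962,Cover1965}, and its proof is recalled in the Appendix.

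\begin{lemma}\label{lem:class}
Let $V$ be a set of coordinates. Suppose that the columns of $F$ in $V$ vanish, that the rows in $V$ have absolute sum at most $\Gamma\gamma$, and that the other rows have absolute sum at most $\gamma$. Then $\|F^k\|\le\Gamma\gamma^k$ for all $k\in\mathbb N_0$.
\end{lemma}
\begin{IEEEproof}
Put $|x|':=\max_{i\notin V}|x_i|$. Then $|Fx|'\le\gamma|x|'$ and $\|Fx\|\le\Gamma\gamma|x|'$.
\end{IEEEproof}

\begin{lemma}\label{lem:signs}
Let $w_1,\dots,w_{5D}\in\mathbb R^D$, and let $\epsilon_1,\dots,\epsilon_{5D}$ be independent uniform signs. The probability that the convex hull of $\{\epsilon_iw_i\}$ does not contain $0$ is less than $2^{-D}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:distributed}]
A \emph{scenario} is the list of sampling times up to and including the first one that is at least $T$. For a given plant and initial state, the scenario determines $x(0),\dots,x(T)$. The number $S$ of scenarios is at most $\tau_{\max}2^{T-1}$.

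\emph{Step 1: Form of the plant.}
For each scenario $\theta$ and each $k\in\{0,\dots,T\}$, reserve a set $V_{k,\theta}$ of $5TS$ sensors and one coordinate $z_{k,\theta}$ of a further sensor. All these sensors can be taken distinct, since
\[
S(T+1)(5TS+1)\le12T^2S^2\le3\tau_{\max}^2T^24^T\le3\tau_{\max}^29^T .
\]
The coordinates reserved for a given $k$ form \emph{layer} $k$. We shall choose $t_i\in[-1,1]^{n_i}$ for each $i\in V_{k,\theta}$. For $k<T$, we shall also choose a vector $p_{k,\theta}\in\mathbb R^n$ of absolute sum $1$, supported on the coordinates of the sensors in $V_{k,\theta}$.

The initial state is given by $x_{z_{0,\theta}}(0)=1$ and $x^{\langle i\rangle}(0)=t_i$ for $i\in V_{0,\theta}$, and it vanishes outside layer $0$. For $k\ge1$, the rows of layer $k$ in \eqref{eq:FB} are
\begin{equation}\label{eq:layer}
\begin{aligned}
x_{z_{k,\theta}}(j+1)&=\gamma x_{z_{k-1,\theta}}(j)+Lp_{k-1,\theta}^\top e(j),\\
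x^{\langle i\rangle}(j+1)&=\big(\Gamma\gamma x_{z_{k-1,\theta}}(j)+Lp_{k-1,\theta}^\top e(j)\big)t_i
\end{aligned}
\end{equation}
for $i\in V_{k,\theta}$ and all times $j$. The remaining rows of $F$ and $B$ are zero. We have $\|B\|\le L$, and Lemma~\ref{lem:class} applies with $V$ the complement of the set of all $z_{k,\theta}$. Thus every such plant belongs to $\mathcal P_n$.

\emph{Step 2: Induction over the layers.}
We add the layers one at a time, keeping the rows of the later ones zero. After layer $k<T$ is added, the following will hold for every $\theta$:
\begin{enumerate}
\item[(P1)] In every scenario, $x_{z_{k,\theta}}(j)=0$ and $p_{k,\theta}^\top e(j)=0$ for $j<k$.
\item[(P2)] In scenario $\theta$, $x_{z_{k,\theta}}(k)\ge s_k$ and $p_{k,\theta}^\top e(k)\ge r_k/N_k$.
\end{enumerate}
Let $k\ge1$, assume these properties for layer $k-1$, and add layer $k$ with arbitrary $t_i$. By (P1), \eqref{eq:layer}, and induction on time, layer $k$ stays zero up to time $k-1$ in every scenario. Hence the states, symbols, and decoder outputs up to time $k-1$ are unchanged. At time $k$, the vector $t_i$ affects only the block $x^{\langle i\rangle}(k)$. By (P2) and \eqref{eq:rec}, in scenario $\theta$ we have
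\begin{equation}\label{eq:drive}
x_{z_{k,\theta}}(k)\ge s_k,\qquad x^{\langle i\rangle}(k)=\rho_\theta t_i\quad(i\in V_{k,\theta}),
\end{equation}
where $\rho_\theta\ge r_k$ does not depend on the vectors $t_i$ of layer $k$. For $k=0$, the same statements hold with $\rho_\theta=1$.

\emph{Step 3: Choice of $t_i$ and $p_{k,\theta}$.}
Let $k<T$ and $i\in V_{k,\theta}$, and work in scenario $\theta$. The grid $\{-1+2a/N_k:a=0,\dots,N_k\}^{n_i}$ has more than $N_k^{n_i}$ points. Therefore two of them, $t_i^+$ and $t_i^-$, lead to the same symbol of encoder $i$ at time $k$. After exchanging them if necessary, $t_i^+$ exceeds $t_i^-$ by at least $2/N_k$ in some coordinate $c(i)$.

Now draw independent uniform signs $\epsilon_i$ for all $i\in\bigcup_\theta V_{k,\theta}$, and set $t_i:=t_i^{\epsilon_i}$. For $i\in V_{k,\theta}$, in scenario $\theta$,
\[
x_{c(i)}(k)=m_i+\epsilon_i\Delta_i,\qquad\Delta_i\ge r_k/N_k,
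\]
where $m_i$ and $\Delta_i$ do not depend on the signs. Form a vector $w_i$ from the following $kS+1\le TS$ numbers, padded with zeros to length $TS$:
\begin{itemize}
\item $q_{c(i)}(j)$ for all $j<k$ and all scenarios;
\item $q_{c(i)}(k)-m_i$ in scenario $\theta$.
\end{itemize}
In scenario $\theta$, the signs in $V_{k,\theta}$ change no symbol at time $k$. Hence the vectors $w_i$, $i\in V_{k,\theta}$, are determined by the signs outside $V_{k,\theta}$. We condition on those signs and apply Lemma~\ref{lem:signs} with $D=TS$. Since $S2^{-TS}<1$, a union bound gives one choice of all signs such that, for every $\theta$, there are weights $\mu_i\ge0$ with
\[
\sum_{i\in V_{k,\theta}}\mu_i=1,\qquad\sum_{i\in V_{k,\theta}}\mu_i\epsilon_iw_i=0 .
\]
Let $p_{k,\theta}$ have the entry $-\mu_i\epsilon_i$ at $c(i)$ for $i\in V_{k,\theta}$, and zeros elsewhere. For $j<k$, we have $p_{k,\theta}^\top q(j)=0$ in every scenario, and layer $k$ vanishes at time $j$. This proves (P1). In scenario $\theta$,
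\[
p_{k,\theta}^\top e(k)=\sum_{i\in V_{k,\theta}}\mu_i\Delta_i\ge\frac{r_k}{N_k},
\]
which together with \eqref{eq:drive} proves (P2).

Finally, add layer $T$ with $t_i:=[1\ \cdots\ 1]^\top$. Then \eqref{eq:drive} gives $\|x(T)\|\ge r_T$ in every scenario.
\end{IEEEproof}

\subsection{Lower bound for a single encoder}
The preceding construction uses only a small fraction of the coordinates at each time. It therefore fails against an encoder that can distribute $N^n$ symbols freely. A different construction shows that the bound survives.

\begin{theorem}\label{thm:central}
For every $T\in\mathbb N$ and $\varepsilon>0$, there exists $n_0$ with the following property. Let $n\ge n_0$, and take any partition, including $\eta=1$. For every model-free scheme and every model-free mechanism for the gain $K=I_n$, there exist $(A,B,I_n)\in\mathcal P_n$ and $x(0)$ with $\|x(0)\|\le1$ such that
\[
\|x(T)\|\ge r_T-\varepsilon,
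\]
where $r_T$ corresponds to the resulting sampling sequence.
\end{theorem}

We need two facts about entropy, both proved in the Appendix. For $\alpha>0$, put $\Lambda_\alpha(h_1,h_2):=\log(\alpha\mathrm e^{h_1}+L\mathrm e^{h_2})$. This function is convex and increases in each argument.

\begin{lemma}\label{lem:coupling}
Let $\alpha,\delta>0$, and let $P$ and $Q$ be finitely supported laws on $\delta\mathbb Z$. There is a random triple $(a,b,y)$ in $(\delta\mathbb Z)^3$ such that $a$ has law $P$, $b$ has law $Q$, and
\begin{gather*}
|y-\alpha a-Lb|\le(1+\alpha+L)\delta/2,\\
\Ent(y)\ge\Lambda_\alpha\big(\Ent(P),\Ent(Q)\big).
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:types}
Fix $M\in\mathbb N$. Let $\xi\in\mathbb R^d$ have independent coordinates, each taking at most $M$ values, and put $\bar h:=\sum_i\Ent(\xi_i)/d$. Let $l_1,\dots,l_d$ be fixed labels with at most $M$ distinct values. Let $\mathcal Y\subset\mathbb R$ have at most $M$ elements, and let $\mathcal C\subset\mathbb R^d$ be finite and nonempty. With probability $1-o(1)$ as $d\to\infty$, uniformly in these data, every $c\in\mathcal C$ with $c-\xi\in\mathcal Y^d$ satisfies
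\[
\Ent(c_i-\xi_i\mid l_i)\ge\bar h-\frac{\log|\mathcal C|}{d}-2d^{-1/3}.
\]
The left-hand side is computed with $\xi$ fixed and $i$ uniform on $\{1,\dots,d\}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:central}]
Since the scheme and the mechanism are model-free, we can feed them any sequence $x(0),x(1),\dots$ and record $N_k$, $q(k)$, and $e(k)$. We construct such a sequence together with a plant that generates it.

\emph{Step 1: Parameters.}
Let $\tilde r_k,\tilde s_k$ solve \eqref{eq:rec} with $\gamma$ replaced by $\beta\in(0,\gamma)$. Choose $\beta$ so that $\tilde r_T\ge r_T-\varepsilon/2$ for each of the finitely many choices of $N_0,\dots,N_{T-1}$. Next choose $\delta\le\varepsilon/2$ with $1/\delta\in\mathbb N$ and
\begin{equation}\label{eq:delta}
(1+\Gamma+L)\delta T\gamma^{-T}\le\gamma-\beta .
\end{equation}
Write $[t]$ for the point of $\delta\mathbb Z$ nearest to $t$, with ties rounded up. Below, $o(1)$ refers to $n\to\infty$ and is uniform over schemes and mechanisms.

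Divide the coordinates into clocks $c_0,\dots,c_{T-1}$, spares $y_1,\dots,y_T$, a set $W$ of size $\lfloor\sqrt n\rfloor$, and the remaining set $V$. In the sequence we construct, the spares are zero, and $x_{c_j}(k)$ equals $\gamma^k$ if $j=k$ and $0$ otherwise. The coordinates in $V\cup W$ take values in $\delta\mathbb Z$. For $w$ uniform on $W$ and $v$ uniform on $V$, define
\[
Z_j:=x_w(j),\qquad Y_j:=[q_v(j)]-x_v(j).
\]
We write $Z_{<k}:=(Z_0,\dots,Z_{k-1})$, and similarly $Y_{<k}$.

When $x(k)$ has been chosen, each $i\in V\cup W$ will carry two words $a_i=(a_i(j))_{j<k}$ and $b_i=(b_i(j))_{j<k}$. Put $\beta_i:=\Gamma\beta$ for $i\in V$ and $\beta_i:=\beta$ for $i\in W$. We require:
\begin{enumerate}
\item[(I1)] The word $a_i$ is a value of $Z_{<k}$, the word $b_i$ is a value of $Y_{<k}$, and for all $j<k$,
\[
|x_i(j+1)-\beta_ia_i(j)-Lb_i(j)|\le(1+\Gamma+L)\delta/2 .
\]
\item[(I2)] For $i$ uniform on $V$, and also for $i$ uniform on $W$, the laws of $a_i$ and $b_i$ are within $o(1)$ in total variation of those of $Z_{<k}$ and $Y_{<k}$, respectively.
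\end{enumerate}

\emph{Step 2: Realization by a plant.}
Suppose that (I1) holds for $x(0),\dots,x(k)$, where $k\le T$. For each $i\in V\cup W$, pick $w\in W$ and $v\in V$ that realize the words $a_i$ and $b_i$. The residuals
\[
d_i(j):=x_i(j+1)-\beta_ix_w(j)-Le_v(j),\quad j<k,
\]
have modulus at most $(1+\Gamma+L)\delta$. Set
\[
F_{i,w}:=\beta_i,\qquad B_{i,v}:=L,\qquad F_{i,c_j}:=\gamma^{-j}d_i(j)\quad(j<k).
\]
Set also $F_{c_{j+1},c_j}:=\gamma$ for $j<T-1$, and let all other entries vanish. By \eqref{eq:delta} and Lemma~\ref{lem:class}, this plant belongs to $\mathcal P_n$. The sequence satisfies \eqref{eq:FB} up to time $k$. Hence the closed loop started at $x(0)$ reproduces it.

\emph{Step 3: Large errors.}
Let $R$ be the largest possible value of $r_T$. Put $C_{-1}:=1$ and
\[
\kappa_k:=\min\{L,\delta/C_{k-1}\},\quad C_k:=\max\{C_{k-1},R\gamma^{-T}/\kappa_k\}.
\]
Suppose that (I1) holds at time $k<T$, and that $k$ is the first time at which $|e_v(k)|>C_k$ for some $v\in V$. Add to the plant of Step~2 the entries
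\[
B_{y_{k+1},v}:=\kappa_k,\qquad F_{y_{k+1},c_j}:=-\gamma^{-j}\kappa_ke_v(j)\quad(j<k),
\]
and $F_{y_{j+1},y_j}:=\gamma$ for $k<j<T$. Since $|\kappa_ke_v(j)|\le\delta$ for $j<k$, the plant remains in $\mathcal P_n$. The spares stay zero up to time $k$, and
\[
|x_{y_T}(T)|=\gamma^{T-k-1}\kappa_k|e_v(k)|\ge R .
\]
The theorem holds in this case. We may therefore assume that $|e_v(k)|\le C_k$ for all $v\in V$ whenever a state $x(k)$ with $k<T$ is fixed below. By (I1) and induction on time, all values and words then range over finite sets that do not depend on $n$.

\emph{Step 4: Construction of the sequence.}
We show by induction on $k\le T$ that, with the earlier states fixed, the values $x_i(k)$ for $i\in V\cup W$ can be drawn independently so that
\begin{equation}\label{eq:entropy}
\begin{aligned}
\frac1{|V|}\sum_{i\in V}\Ent(x_i(k))&\ge\log\frac{2\tilde r_k}{\delta}-o(1),\\
\frac1{|W|}\sum_{i\in W}\Ent(x_i(k))&\ge\log\frac{2\tilde s_k}{\delta}-o(1).
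\end{aligned}
\end{equation}
In addition, (I1) will hold for every outcome and (I2) with probability $1-o(1)$. For $k=0$, use the uniform law on $\delta\mathbb Z\cap[-1,1]$ and empty words.

Assume the claim for some $k<T$. The number $N_k$ is determined by the earlier states. Given these states, $q(k)$ has at most $\tau_{\max}N_k^n$ possible values, where the factor $\tau_{\max}$ accounts for the announced sampling time. Apply Lemma~\ref{lem:types} on $V$, with the values of $Y_{<k}$ as labels and the possible vectors $([q_v(k)])_{v\in V}$ as $\mathcal C$. Apply it also on $W$, with the values of $Z_{<k}$ as labels and $\mathcal C=\{0\}$. For large $n$, we can fix an outcome for which both conclusions and (I2) hold. Unless Step~3 ends the proof, it follows from \eqref{eq:entropy} and $|V|/n\to1$ that
\begin{equation}\label{eq:empirical}
\begin{aligned}
\Ent(Z_k\mid Z_{<k})&\ge\log\frac{2\tilde s_k}{\delta}-o(1),\\
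\Ent(Y_k\mid Y_{<k})&\ge\log\frac{2\tilde r_k}{\delta N_k}-o(1).
\end{aligned}
\end{equation}

For $i\in V\cup W$, let $P_i$ be the law of $Z_k$ given $Z_{<k}=a_i$, and let $Q_i$ be the law of $Y_k$ given $Y_{<k}=b_i$. Independently for each $i$, draw
\[
\big(a_i(k),\,b_i(k),\,x_i(k+1)\big)
\]
from Lemma~\ref{lem:coupling} with $P_i$, $Q_i$, and $\alpha=\beta_i$. The extended words satisfy (I1). By (I2) at time $k$, their expected empirical laws are within $o(1)$ of the laws of $Z_{<k+1}$ and $Y_{<k+1}$. The number of possible words is bounded, so Chebyshev's inequality gives (I2) at time $k+1$ with probability $1-o(1)$.

Again by (I2), the averages of $\Ent(P_i)$ and $\Ent(Q_i)$, over either $V$ or $W$, differ by $o(1)$ from the two left-hand sides of \eqref{eq:empirical}. Lemma~\ref{lem:coupling} and Jensen's inequality therefore give
\[
\frac1{|V|}\sum_{i\in V}\Ent(x_i(k+1))\ge\log\frac{2(\Gamma\beta\tilde s_k+L\tilde r_k/N_k)}{\delta}-o(1).
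\]
The same estimate holds on $W$ with $\beta$ in place of $\Gamma\beta$. This is \eqref{eq:entropy} for $k+1$.

\emph{Step 5: The final state.}
By \eqref{eq:entropy} for $k=T$, some $x_i(T)$ has at least $2\tilde r_T/\delta-o(1)$ possible values in $\delta\mathbb Z$. One of them has modulus at least $\tilde r_T-\delta/2-o(1)$, which exceeds $r_T-\varepsilon$ for large $n$. Fix an outcome with this value and apply Step~2.
\end{IEEEproof}

\subsection{Necessary and sufficient condition for uniform convergence}
We now combine the bounds.

\begin{theorem}\label{thm:main}
Let $\mathcal F$ be a set of partitions. Suppose that one of the following holds:
\begin{enumerate}
\item[a)] The number of sensors is unbounded on $\mathcal F$, and all mechanisms are allowed.
\item[b)] The state dimension is unbounded on $\mathcal F$, and only model-free mechanisms are allowed.
\end{enumerate}
Then $\omega\in(0,1)$ is uniformly achievable on $\mathcal F$ if and only if $\omega\ge\omega_*(N)$, and in that case one can take $\Omega=\Gamma$. In particular, a uniformly achievable rate exists if and only if $N>N_*$.
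\end{theorem}
\begin{IEEEproof}
Sufficiency is Proposition~\ref{prop:upper}~b) with $\nu=N$. Note that sampling at every step is model-free and satisfies \eqref{eq:trigger}.

Conversely, let $\omega$ be uniformly achievable with constant $\Omega$, and let $T\in\mathbb N$. In case a), Theorem~\ref{thm:distributed} and Lemma~\ref{lem:growth} give $\Omega\omega^T\ge\omega_*(N)^T$. In case b), Theorem~\ref{thm:central} with $\varepsilon=\omega_*(N)^T/2$ and the same lemma give $2\Omega\omega^T\ge\omega_*(N)^T$. Letting $T\to\infty$, we obtain $\omega\ge\omega_*(N)$. The last assertion follows from \eqref{eq:iff}.
\end{IEEEproof}

Theorem~\ref{thm:distributed} has two further consequences. First, let $\omega<\omega_*(N)$, which is automatic if $N\le N_*$. For $\eta\ge27\tau_{\max}^2$ sensors, a model-free scheme can guarantee \eqref{eq:conv} on $\mathcal P_n$ only if
\[
\Omega\ge\left(\frac{\omega_*(N)}{\omega}\right)^{\lfloor\log_9(\eta/(3\tau_{\max}^2))\rfloor}.
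\]
The overshoot thus grows at least like a positive power of $\eta$.

Second, sending finer data less often does not save bits in the worst case. On the plant of that theorem, $m$ samples in $T$ steps lead to $\|x(T)\|\ge\omega_*(N^{m/T})^T$. Hence $\|x(T)\|<1$ requires more than $\log_2N_*$ bits per coordinate and time step on average.

\begin{remark}
The restriction to model-free schemes cannot be dropped. If the encoders and the decoder know the plant and the past symbols, they can center the quantizer at the prediction $\Acl q(k-1)$, as in \cite{Liberzon2003}. Sampling at every step then gives $\|e(k)\|\le(\|A\|/N)^k$. Since $\|A\|\le\Gamma\gamma+L$, the condition $N>\Gamma\gamma+L$ yields dimension-free convergence. This number stays bounded as $\gamma\to1$, while $N_*$ diverges.
\end{remark}

\section{Examples}\label{sec:example}
\subsection{Failure of convergence in dimension three}
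For the quantizer of \cite{Wakaiki}, the number $N_*$ is already an obstacle in dimension three, and convergence itself fails.

\begin{proposition}
Let $N<N_*$. There exist a single-input triple in $\mathcal P_3$ and an initial state of norm $1$ with the following property. Suppose that the uniform quantizer is used with any ranges $E_\ell\ge\|x(k_\ell)\|$, and that its output is held between any sampling times. Then $\|x(k)\|\ge1$ for all $k$.
\end{proposition}
\begin{IEEEproof}
The number $c:=1/(1-\gamma+\Gamma\gamma)\le1$ satisfies
\begin{equation}\label{eq:fixed}
\Gamma\gamma c+L/N_*=1,\qquad\gamma c+L/N_*=c .
\end{equation}
For odd $N$, take $K=[0\ \ 0\ \ {-L}]$ and
\[
\Acl=\begin{bmatrix}0&\Gamma\gamma&0\\0&\gamma&0\\0&\frac{\Gamma\gamma}{N_*}&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\\\frac1{N_*}\end{bmatrix},\quad
x(0)=\begin{bmatrix}1\\c\\\frac1{N_*}\end{bmatrix}.
\]
As long as the state equals $x(0)$, we have $0<x_3<E_\ell/N$. Hence $q_3=0$ and $Ke=L/N_*$. By \eqref{eq:error_form} and \eqref{eq:fixed}, the state never moves.

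For even $N$, take $K=[0\ \ 0\ \ L]$ and
\[
\Acl=\begin{bmatrix}0&\Gamma\gamma&0\\0&\gamma&0\\0&0&\gamma\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad
x(0)=\begin{bmatrix}1\\c\\\frac1N-\frac1{N_*}\end{bmatrix}.
\]
Here $0<x_3(k)\le x_3(0)$, so $q_3\ge E_\ell/N$. As long as $x_1\ge1$, this gives $Ke\ge L/N_*$. By \eqref{eq:fixed} and induction, $x_1(k)\ge1$ and $x_2(k)\ge c$ for all $k$.

Both triples belong to $\mathcal P_3$ by Lemma~\ref{lem:class}, with $V=\{1,3\}$ and $V=\{1\}$, respectively.
\end{IEEEproof}

\subsection{Constants of the batch reactor}
The batch reactor in \cite{Wakaiki} has $\Gamma=2.6012$, $\gamma=0.9496$, $\|B\|=0.055631$, and $\|K\|=12.8803$, so that $L\approx0.7165$. The condition \eqref{eq:old} asks for $N\ge37$, whereas $N_*\approx35.8$. In the setting of Theorem~\ref{thm:main}, these constants therefore allow exactly one level to be saved.

The simulations in \cite{Wakaiki} use $\sigma=0.28$ and $\tau_{\max}=20$, for which the rate guaranteed there is about $0.993$. With the same $\sigma$, Proposition~\ref{prop:upper}~b) guarantees about $0.989$. The optimal uniform rates for the two simulated quantizers are $\omega_*(61)\approx0.980$ and $\omega_*(101)\approx0.968$.

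Those simulations use only $62$ and $37$ transmissions in $200$ steps. Such savings cannot be guaranteed from the constants alone. Indeed, $r_k\ge s_k$ and \eqref{eq:rec} give $r_T\ge\gamma^m(\gamma+L)^{T-m}$ for $m$ samples, and $\gamma^{0.9}(\gamma+L)^{0.1}>1.004$. On the plant of Theorem~\ref{thm:distributed}, sampling at no more than $90\%$ of the first $T$ steps thus forces $\|x(T)\|\ge1.004^T$, however large $N$ is.

\section{Conclusion}\label{sec:conclusion}
We have found the exact number of quantization levels and the exact decay rate for dimension-free stabilization with deterministic model-free coding. A uniform quantizer with a geometrically decreasing range is optimal. With many distributed sensors, neither memory in the coders nor full information in the triggering mechanism improves on it. With a model-free mechanism, joint encoding of the whole state does not improve on it either. We have not settled the case of a bounded number of sensors combined with a mechanism that knows the plant. Randomized schemes with probabilistic guarantees also remain to be studied.

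\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:signs}}
We may assume that no $w_i$ is zero. If the convex hull misses $0$, the separation theorem gives $y\in\mathbb R^D$ with $\epsilon_iy^\top w_i>0$ for all $i$. Thus $(\epsilon_i)$ is the sign vector of a region cut out by the hyperplanes $w_i^\perp$. The number of such regions is at most
\[
\sum_{j=0}^D\binom{5D}{j}\le(5\mathrm e)^D<16^D;
\]
see \cite{Cover1965}. There are $32^D$ equally likely sign vectors. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:coupling}}
Spread each atom $a$ of $P$ uniformly over $[a-\delta/2,a+\delta/2)$, and let $\phi$ be the quantile function of the resulting law. It is strictly increasing and piecewise affine, with slope $\delta/P(a)$ on an interval of length $P(a)$. Hence
\[
\int_0^1\log\phi'(t)\,dt=\Ent(P)+\log\delta .
\]
Define $\psi$ from $Q$ in the same way, and put $\chi:=\alpha\phi+L\psi$. For $U$ uniform on $(0,1)$, let $a$, $b$, and $y$ be the points of $\delta\mathbb Z$ nearest to $\phi(U)$, $\psi(U)$, and $\chi(U)$. Then $a$ and $b$ have the required laws, and the three rounding errors give the first inequality.

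For each value of $y$ of positive probability, the corresponding values of $U$ form an interval $J$. Since all jumps of $\chi$ are upward, $\int_J\chi'\le\delta$. Jensen's inequality gives $\int_J\log\chi'\le|J|\log(\delta/|J|)$. Summing over $J$ and using the convexity of $\Lambda_\alpha$, we obtain
\begin{align*}
\Ent(y)+\log\delta&\ge\int_0^1\Lambda_\alpha\big(\log\phi'(t),\log\psi'(t)\big)\,dt\\
&\ge\Lambda_\alpha\big(\Ent(P),\Ent(Q)\big)+\log\delta .
\end{align*}
This is the second inequality. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:types}}
Let $t$ be the right-hand side of the asserted inequality. A vector in $\mathcal Y^d$ and the fixed labels have one of at most $(d+1)^{M^2}$ joint empirical laws. A law with conditional entropy $h$ arises from at most $\mathrm e^{dh}$ vectors \cite[Ch.~2]{Csiszar2011}. Hence the number of outcomes $\xi$ that violate the assertion is at most
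\[
|\mathcal C|(d+1)^{M^2}\mathrm e^{dt}=(d+1)^{M^2}\mathrm e^{d\bar h-2d^{2/3}} .
\]
Let $\pi(\xi)$ be the probability of the outcome $\xi$. The variable $-\log\pi(\xi)$ is a sum of $d$ independent terms. It has mean $d\bar h$ and variance at most $C_Md$, where $C_M$ depends only on $M$. By Chebyshev's inequality, $\pi(\xi)\le\mathrm e^{-d\bar h+d^{2/3}}$ except with probability at most $C_Md^{-1/3}$. The probability of a violation is therefore at most
\[
C_Md^{-1/3}+(d+1)^{M^2}\mathrm e^{-d^{2/3}},
\]
which tends to zero. \hfill$\blacksquare$

\end{document}
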